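# ON THE SOLUTION BY RADICALS OF THE EQUATIONS FOR SOME MINIMAX INVARIANT ESTIMATES OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Under the loss $\int|F-\hat F|^r\,dF$, the best invariant estimate of a continuous distribution function from $n$ observations is a step-function with heights $c_0,\dots,c_n$. Aggarwal found algebraic equations for these heights and doubted that they could be solved explicitly. For $r=1$, when $c_j$ is the median of a beta distribution, it is shown that $c_j$ has degree exactly $n+1$ over the rationals for every $n$ and every $j\ne n/2$. For each fixed odd $r$ and all sufficiently large $n$, it is shown that $c_j$ is expressible by radicals only when $j=n/2$, or when $r=1$ and $j=0$ or $n$. For fixed $n$ and all sufficiently large integers $r$, only $j=n/2$ is possible.

**2. Introduction.** Let $r$ be a positive integer. Aggarwal [1] showed that the best invariant estimate under the loss

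$$L(F,\hat F)=\int_{-\infty}^{\infty}|F(x)-\hat F(x)|^r\,dF(x)\tag{1}$$

takes a constant value $c_j$ between the $j$th and $(j+1)$st ordered observations. For its minimaxity among all estimates, see Yu [16]. When $r=2$, $c_j=(j+1)/(n+2)$. For odd $r$ Aggarwal obtained an equation of degree $n+r$. He remarked that an explicit general solution seemed out of reach, and tabulated the roots for $r=1$.

We ask when such a solution exists. Some individual cases are solvable: $c_{n/2}=\frac12$ by symmetry, and $c_n=1-c_0=2^{-1/(n+1)}$ when $r=1$. The question is whether there are other families, for instance because the equation sometimes factors. Throughout, radicals may be complex.

THEOREM 1. *Let $r=1$. For every $n\ge1$ and every $j\neq n/2$, the number $c_j$ has degree $n+1$ over $\mathbb Q$.*

Thus the median of a beta distribution with unequal positive integer parameters $a,b$ has degree $a+b-1$. Since $c_j$ increases strictly with $j$, it follows that the median, unlike the mean, determines both parameters. Aggarwal's Table I, continued indefinitely with exact entries, repeats no number except $\frac12$.

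THEOREM 2. (a) *For each odd $r$ there is an $n_0(r)$ such that, for $n\ge n_0(r)$, $c_j$ is expressible by radicals if and only if $j=n/2$, or $r=1$ and $j\in\{0,n\}$.*

(b) *There is an absolute constant $r_0$ such that, for every integer $r\ge\max(r_0,n^3)$, $c_j$ is expressible by radicals if and only if $j=n/2$.*

THEOREM 3. *Let $r=1$ and $1\le j<n/2$. If two of the integers $n-j+1,\dots,n+1$ are prime, the Galois group of $c_j$ is doubly transitive and not solvable. If $n$ is sufficiently large and $j+1>(n+1)^{3/5}$, it contains the alternating group of degree $n+1$.*

The constants in Theorem 2 are not computed, so the sporadic solvable cases, such as $r=1$, $n=3$, are not listed. The case of fixed even $r\ge6$ and large $n$ is not settled here. For $r=2$ and $4$ the equations are linear and cubic.

The closest earlier results concern $r=1$. Nowakowski [13] proved that $c_j$ is irrational for $j\ne n/2$. Lyon [11] examined a finite list of beta medians with rational parameters, proving unsolvability case by case through factorization modulo small primes.

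The use of Newton polygons together with prime factors of consecutive integers goes back to Schur; see [8] for the related truncated binomial polynomials. That method alone does not suffice here, because most roots are $p$-adic units. We combine it with the fact that a number of small height cannot satisfy a strong congruence, an idea familiar from Dobrowolski [5]. The counting of multiplicatively independent conjugates in Section 5 follows Amoroso and David [2] and Amoroso and Masser [3].

**3. The equation for $c_j$.** Since $c_{n-j}=1-c_j$, we assume from now on that $j<n/2$. Put

$$a=j+1,\qquad b=n-j+1,\qquad N=n+1=a+b-1,\qquad D=n+r,\qquad c=c_j,$$

so that $a<b$. Let $Y$ have the beta density $Mx^{a-1}(1-x)^{b-1}$, where $M=b(b+1)\cdots N/(a-1)!$. The $j$th step contributes $E|Y-c|^r/N$ to the risk. Hence $c$ is the minimizer of $E|Y-c|^r$, and is characterized in $(0,1)$ by

$$\int_0^c(c-x)^{r-1}x^{a-1}(1-x)^{b-1}dx=\int_c^1(x-c)^{r-1}x^{a-1}(1-x)^{b-1}dx.\tag{2}$$

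The density is larger at $\frac12-u$ than at $\frac12+u$ for $0<u<\frac12$, so $c<\frac12$.

On the left of (2) put $x=cu$ and expand $1-x=(1-c)+c(1-u)$. Treat the right side symmetrically. For $t=c/(1-c)$ we obtain

$$\sum_{i=0}^{b-1}\binom D{b-1-i}\binom{r-1+i}{i}t^{a+r-1+i}=\sum_{i=0}^{a-1}\binom D{a-1-i}\binom{r-1+i}{i}t^{a-1-i}.\tag{3}$$

For odd $r$ we need a second form. Let $Z=1-Y$, whose distribution function is

$$I(y)=\sum_{k=b}^N\binom Nk y^k(1-y)^{N-k}=\sum_{m=b}^N\gamma_my^m,\qquad \gamma_m=(-1)^{m-b}\frac Mm\binom{a-1}{m-b}.\tag{4}$$

The $\gamma_m$ are nonzero integers with sum 1. Define

$$A(y)=\int_0^y(y-z)^{r-1}I'(z)\,dz=\sum_{m=b}^N\gamma_m\binom{m+r-1}{r-1}^{-1}y^{m+r-1}=y^{b+r-1}U(y),\tag{5}$$

$$S(y)=E(y-Z)^{r-1}=\sum_{i=0}^{r-1}(-1)^i\binom{r-1}i\frac{b(b+1)\cdots(b+i-1)}{(N+1)\cdots(N+i)}\,y^{r-1-i}.\tag{6}$$

For odd $r$, equation (2) says that $y_0=1-c$ is a root of

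$$G(y)=2A(y)-S(y).\tag{7}$$

Note that $S(y)-A(y)=\int_y^1(y-z)^{r-1}I'(z)\,dz$ is divisible by $(y-1)^{a+r-1}$.

LEMMA 3.1. *Let $\theta=r(a-1)/n$. If $y$ is complex and $|1-y|>\theta$, then*

$$\frac{|U(y)|}{U(y_0)}\ge\left(\frac{|1-y|-\theta}{c+\theta}\right)^{a-1}.$$

PROOF. With $x=1-y$,

$$U(y)=M\int_0^1(1-u)^{r-1}u^{b-1}(1-yu)^{a-1}du=\sum_{i=0}^{a-1}u_ix^i,\tag{8}$$

where $u_i=M\binom{a-1}iB(b+i,r+a-1-i)>0$. We have

$$\frac{u_{i-1}}{u_i}=\frac{i}{b+i-1}\cdot\frac{r+a-1-i}{a-i}\le\theta .$$

By the Eneström–Kakeya theorem all zeros lie in $|x|\le\theta$. Comparing linear factors gives the result. ∎

For a prime $p$, we write $v$ for the valuation on $\overline{\mathbb Q}_p$ with $v(p)=1$.

**4. The loss function $\int|F-\hat F|\,dF$. The degree of $c_j$.** We use four known results on primes.

* Nagura [12]: for $x\ge25$ there is a prime between $x$ and $6x/5$.
* Hanson [9]: a product of $a$ consecutive integers greater than $a$ has a prime factor greater than $3a/2$, except for $3\cdot4$, $8\cdot9$ and $6\cdot7\cdot8\cdot9\cdot10$.
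* Faulkner [7]: if $p$ is the least prime $\ge2a$ and $N\ge p$, then $\binom Na$ has a prime factor $\ge p$, except for $\binom92$ and $\binom{10}3$.
* Ecklund, Eggleton, Erdős and Selfridge [6]: for $N\ge2a$, the part of $\binom Na$ composed of primes $\ge a$ exceeds $\binom Na^{1/2}$, unless $(N,a)$ is one of (8,3), (9,4), (10,5), (12,5), (21,7), (21,8), (30,7), (33,13), (33,14), (36,13), (36,17), (56,13).

Let $r=1$ and $\kappa=a-1$. The number $1/y_0$ is a root of

$$f(s)=s^N-2\sum_{m=b}^N\gamma_ms^{N-m}=s^N-2\sum_{i=0}^{\kappa}\binom Ni(s-1)^i.\tag{9}$$

Theorem 1 asserts that $f$ is irreducible. For $a=1$ we have $f=s^N-2$, so let $a\ge2$. Suppose that $f$ is reducible. Let $g\in\mathbb Z[s]$ be a monic irreducible factor of least degree $d$, and put $H=|g(0)|$.

Since $f\equiv s^N\pmod2$, we may write $g=s^d+2g_1$ and $f/g=s^{N-d}+2g_2$. Multiplying out shows that the coefficients of $\sum\gamma_ms^{N-m}$ in degrees below $d$ are even. Hence

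$$d\le N-m\quad\text{whenever }\gamma_m\text{ is odd}.\tag{10}$$

Some $\gamma_m$ is odd, so $d\le\kappa<N/2$. Also $H$ is even and nonzero, and $g(1)=\pm1$ because $f(1)=-1$. If $d=1$, the root of $g$ would therefore be $2$, giving $c=\frac12$. Thus $d\ge2$ and $a\ge3$.

LEMMA 4.1. *Put $\lambda=N/\kappa$ and $\Lambda=2N^N/(\kappa^\kappa b^b)$. Then $\Lambda\le2(e\lambda)^\kappa$, and*

$$H\le\Lambda^{d/N}<2^{d+1/2}.\tag{11}$$

*The largest modulus $\rho$ of a root of $g$ satisfies*

$$\rho^\lambda\le2^{1/\kappa}e\lambda(1+\rho),\qquad \rho^{\lambda-1}\le8\lambda.\tag{12}$$

PROOF. Let $f(s)=0$ and $t=s-1$. Then

$$s^N=2\sum_{i\le\kappa}\binom Nit^i=2\sum_{i>\kappa}\binom Nit^i.$$

Use the first sum if $|t|\ge t_0=\kappa/b$, and the second otherwise. In either case

$$|s|^N\le2|t|^\kappa t_0^{-\kappa}(1+t_0)^N=\Lambda|t|^\kappa.$$

Multiply over the roots of $g$, and use $|g(1)|=1$ and $\Lambda\le2^{N+1}$. This gives (11). The bound $\Lambda\le 2(e\lambda)^\kappa$ follows from $(N/b)^b\le e^\kappa$. Finally, (12) follows from $|t|\le1+\rho$, $\rho>1$ and $\kappa\ge2$. ∎

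LEMMA 4.2. *Let a prime $p>a$ divide an integer $m\in[b,N]$, and write $m=p^\nu k$ with $p\nmid k$.*

(i) *If $p\nmid H$, then $d\le k$ and $\rho^k\ge2p-2$.*

(ii) *If $p\mid H$ and $\nu=1$, then $N-m\le d\le N-m+k$.*

PROOF. By (4), $v(\gamma_l)=\nu$ for $l\ne m$, and hence $\gamma_m\equiv1\pmod p$. Therefore

$$f\equiv s^{N-m}(s^k-2)^{p^\nu}\pmod p.$$

We claim that distinct roots of $g$ which are $p$-adic units have distinct residues. Suppose that $y$ and $y+\delta$ are the reciprocals of two such roots, with $v(\delta)>0$. Since $f(1)=-1$, both $y$ and $1-y$ are units. Thus $z^{b-1}(1-z)^{a-1}=\sum\beta_i(z-y)^i$, with all $\beta_i$ integral and $\beta_0$ a unit. Now

$$0=\frac{I(y+\delta)-I(y)}{M\delta}=\sum_{i\ge0}\frac{\beta_i\delta^i}{i+1}.$$

So some $i\ge1$ satisfies $iv(\delta)\le v(i+1)\le i/(p-1)$, and $v(\delta)\le1/(p-1)$.

On the other hand, let $\omega$ be the Teichmüller representative of the common residue. Each of $\mathbb Q_p(y)$ and $\mathbb Q_p(y+\delta)$ contains $\omega$ and has ramification index at most $d\le p-2$. Both numbers therefore differ from $\omega$ by an element of valuation at least $1/(p-2)$. Then $v(\delta)\ge1/(p-2)$, a contradiction.

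It follows that, modulo $p$, $g$ is a power of $s$ times a divisor of $s^k-2$. If $\nu=1$, the $N-m$ roots of $f$ of positive valuation are the roots of an Eisenstein polynomial over $\mathbb Q_p$. So $g$ has all of them or none, which proves (ii).

If $p\nmid H$, then $g$ divides $s^k-2$ modulo $p$, and $d\le k$. Since $g\equiv s^d\pmod 2$, it also divides $s^k-2$ modulo 2. Hence $(s^k-2)/(2p)$ is an algebraic integer for each root $s$ of $g$. If it is nonzero, some conjugate has modulus at least 1, and $\rho^k\ge2p-2$.

If it is zero, then $g=s^k-2$ with $k\ge2$. In that case $y_0=2^{-1/k}$, so $c<0.3$, and $G$ has a root $y$ with $|y|=y_0$ and $\operatorname{Re}y\le-y_0/2$. As $G=2y^bU-1$, we get $|U(y)|=U(y_0)$. But $|1-y|>1.35$ and $\theta<\frac12$, which contradicts Lemma 3.1. ∎

LEMMA 4.3. $H<3a$.

PROOF. Suppose that $H\ge3a$. The function $(ex)^{1/x}$ decreases for $x\ge1$. If $\lambda\ge a$, then (11) gives

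$$H\le\Lambda^{1/\lambda}\le2^{1/a}(ea)^{\kappa/a}\le ea.$$

So $\lambda<a$, and $N<a^2$. If $d\le N/a$, then likewise $H\le\Lambda^{1/a}\le ea$. So $d>N/a$.

Every prime $p$ of Lemma 4.2 now has $\nu=1$ and $k<d$. It therefore divides $H$, and (ii) applies to it. There are two consequences.

First, $[b,N]$ contains at most one prime. Indeed, each such prime is odd and satisfies $N-p\le d\le N-p+1$.

Second, let $V$ be the product of the primes of Lemma 4.2. Then $2V\le H<2^{a-1/2}$. Since $N<a^2$, $V$ is exactly the part of $\binom Na$ composed of primes $\ge a$.

Outside the twelve exceptions of [6] we obtain $\binom Na<V^2<4^a/8$. But

$$\binom{2a}a\ge \frac{4^a}{2\sqrt a},\qquad \binom{3a}a\ge\left(\frac32\right)^a\binom{2a}a\ge\frac{4^a}2.$$

Hence $a\ge17$ and $N<3a$. If $b\le29$, then $[b,N]$ contains 29 and 31. If $b\ge30$, then $(6/5)^2b\le0.96(N+1)\le N$, and Nagura's theorem gives two primes in $[b,N]$. Both cases are impossible.

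In seven of the twelve exceptions $[b,N]$ contains two primes. For (8,3) and (9,4) we have $d\le2$ and $d\le3$ respectively. For (12,5) and (30,7), the primes 11 and 29 give $d\le2$. For (10,5) we have $\gamma_8=945$, and (10) gives $d\le2$. In these five cases $H<2^{d+1/2}<3a$, a contradiction. ∎

PROOF OF THEOREM 1. Let $p$ be the largest prime factor of $b(b+1)\cdots N$. If $(N,a)=(10,5)$, then $d=2$, $H<6$ and $p=7$, contrary to Lemma 4.2(i).

Otherwise $p>3a/2$ by Hanson's theorem. As $H$ is even and less than $3a$, we have $p\nmid H$. Lemma 4.2(i) gives

$$2\le k\le N/p,\qquad \rho^{N/p}\ge2p-2.\tag{13}$$

In particular $N>3a$. There is a prime in $(2a,3a]$, by Nagura's theorem for $a\ge13$ and by inspection for smaller $a$. Faulkner's theorem therefore gives $p>2a$, unless $(N,a)=(10,3)$. In that exceptional case (13) gives $\rho^4\ge64$, while (12) gives $\rho^4\le40$.

So $p\ge2\kappa+3$ and $\lambda>4$. By (13),

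$$\rho^\lambda\ge(4a)^{p/\kappa}\ge2^{1/\kappa}\cdot16a^2.$$

With (12) this yields

$$144\le16a^2\le e\lambda(1+\rho),\qquad \rho\le(8\lambda)^{1/(\lambda-1)}.$$

If $\lambda<8$, then $\rho<3.2$ and $e\lambda(1+\rho)<92$, which is impossible. So $\lambda\ge8$, $\rho<1.82$, and $\lambda>2a^2$. But then

$$H\le\Lambda^{1/\lambda}\le(e\lambda)^{a/\lambda}\le(2ea^2)^{1/(2a)}\le(18e)^{1/6}<2.$$

This contradicts the fact that $H$ is even and nonzero. ∎

**5. Numbers expressible by radicals.** Let $h$ be the absolute logarithmic Weil height. If $P_1,P_2\in\mathbb Z[X]$ have degree at most $k$, and the absolute values of the coefficients of each sum to at most $K$, then

$$h(P_2(\alpha)/P_1(\alpha))\le kh(\alpha)+\log K\qquad(P_1(\alpha)\ne0).\tag{14}$$

We use two further known results.

* Pálfy [14] and Wolf [15]: a solvable primitive permutation group of degree $d$ has order at most $d^4$.
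* Amoroso and David [2]: for each $l$ there are positive constants $C_l,C_l'$ such that multiplicatively independent numbers $\alpha_1,\dots,\alpha_l$ generating a field of degree $T$ satisfy

$$h(\alpha_1)\cdots h(\alpha_l)\ge C_lT^{-1}(\log3T)^{-C_l'}.\tag{15}$$

Let $\alpha>0$, $\alpha\ne1$, be algebraic of degree $d$. Let $w=w(\alpha)$ be the number of its conjugates $\alpha'$, including $\alpha$ itself, for which $\alpha'/\alpha$ is a root of unity.

LEMMA 5.1. *These conjugates are the numbers $\zeta\alpha$ with $\zeta^w=1$. Consequently, if a rational polynomial vanishes at $\alpha$, then its terms with exponents in any one residue class modulo $w$ sum to zero at $\alpha$.*

PROOF. Choose $k\geq 1$ so that all the ratios are $k$th roots of unity. The conjugates in question are then those of $\alpha$ over the real field $K=\mathbb Q(\alpha^k)$. Their product lies in $K$ and is $\alpha^w$ times a root of unity, which must be $\pm1$. Hence $X^w-\alpha^w$ is the minimal polynomial of $\alpha$ over $K$. Both assertions follow. ∎

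LEMMA 5.2. *Suppose that $\alpha$ is expressible by radicals, and let its Galois group $\Gamma$ act on its conjugates.*

(i) *There is a positive integer $W\le d^4$ which is divisible by every orbit length of every subgroup of $\Gamma$.*

(ii) *For each $\varepsilon>0$ there is a $C(\varepsilon)>0$, independent of $\alpha$, such that $h(\alpha)\ge C(\varepsilon)w^{-1}d^{-\varepsilon}$.*

PROOF. Take a maximal chain of blocks $\{\alpha\}=\Delta_0\subset\Delta_1\subset\cdots$, ending with the set of all conjugates. The stabilizer of $\Delta_i$ induces a solvable primitive group $\Gamma_i$ on the translates of $\Delta_{i-1}$ contained in $\Delta_i$. The degrees of these groups multiply to $d$, so $W=\prod|\Gamma_i|\le d^4$.

For a subgroup $J$, the orbit of $\alpha$ has length $\prod[J_{\Delta_i}:J_{\Delta_{i-1}}]$, where subscripts denote stabilizers. The $i$th factor divides $|\Gamma_i|$. Conjugating $J$ gives the same conclusion for its other orbits. This proves (i).

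For (ii), fix an integer $l\ge6/\varepsilon$ and put $R=3^{l^2}$. If $d<wR$, the case of a single number in (15) gives $h(\alpha)\ge Cd^{-1-\varepsilon}$, which suffices. Otherwise let $i\ge1$ be least with $|\Delta_i|\ge wR$.

Modulo roots of unity, $\Delta_i$ generates a free abelian group, of rank $q$ say. The stabilizer of $\Delta_i$ acts on this group through a finite subgroup of $GL_q(\mathbb Z)$. Such a subgroup injects into $GL_q(\mathbb Z/3)$, so its order is at most $3^{q^2}$. It permutes the classes of the elements of $\Delta_i$ transitively, and there are at least $|\Delta_i|/w\ge R$ classes. Hence $q\ge l$, and $\Delta_i$ contains multiplicatively independent elements $\alpha_1,\dots,\alpha_l$.

To fix these elements, first stabilize $\Delta_i$, then each translate of $\Delta_{i-1}$ within it, and then the $l$ elements themselves. The field they generate therefore has degree

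$$T\le d\cdot|\Gamma_i|\cdot|\Delta_{i-1}|^l\le d^5(wR)^l.$$

Also $T\le d^l$, so the logarithmic factor in (15) is $O_l(d)$. Thus $h(\alpha)^l\ge Cd^{-6}w^{-l}$ with $C>0$ depending only on $l$. ∎

**6. The loss function $\int|F-\hat F|^r\,dF$, where $r$ is a fixed odd integer.** We prove Theorem 2(a). Suppose that $y_0$ is expressible by radicals, that $(a,r)\ne(1,1)$, and that $N$ is large. Implied constants depend only on $r$.

*The case $a\le N^{3/5}$.* Multiplication by $b(b+1)\cdots D$ clears the denominators in (5) and (6), and leaves integer coefficients of size $\exp O(a\log N)$. Apply (14) to $y_0^{b+r-1}=S(y_0)/(2U(y_0))$. This gives

$$h(y_0)=O(N^{-2/5}\log N).\tag{16}$$

We show that $w=w(y_0)\le3r+1$. Lemma 5.2(ii) with $\varepsilon=\frac15$ then contradicts (16).

Let $w\ge2$. By Lemma 5.1, $G$ has a root $y$ with $|y|=y_0$ and $\operatorname{Re}y\le0$. We have $|S(y)|\le2^{r-1}$ and

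$$S(y_0)\ge(\operatorname{Var}Z)^{(r-1)/2}\ge(2N)^{1-r}.$$

Hence

$$\frac{|U(y)|}{U(y_0)}=\frac{|S(y)|}{S(y_0)}\le(4N)^{r-1}\le N^r.$$

Since $c$ minimizes $\|Y-c\|_r$, we have $c\le2\|Y\|_r\le2(a+r)/N$. Thus $c+\theta=O(N^{-2/5})$. As $|1-y|\ge1$, Lemma 3.1 bounds the same ratio below by $N^{(a-1)/3}$. Therefore $a\le3r+1$.

Suppose that $w>\max(a,r)$. The exponents occurring in $G$ form two runs of consecutive integers, of lengths $a$ and $r$. By Lemma 5.1 no residue class modulo $w$ contains exactly one of them. So $a=r$, the two runs begin in the same class, and $U$ is proportional to $S$.

For $a=r$, however, (8) gives $U(y)=E(1-yZ)^{r-1}$. Its constant and leading coefficients are $1$ and $EZ^{r-1}$, while those of $S$ are $EZ^{r-1}$ and $1$. Proportionality forces $r=1=a$, which was excluded. Hence $w\le\max(a,r)\le3r+1$.

*The case $a>N^{3/5}$.* Let $\mathcal P$ be the set of primes in $[N-\frac12N^{3/5},N)$ which do not divide the numerator of $S(\frac12)$. That numerator is positive and of size $N^{O(1)}$. By Huxley [10], the prime number theorem holds in intervals of length $N^\sigma$ for every $\sigma>7/12$. Hence $|\mathcal P|\ge N^{1/2}$. Each $p\in\mathcal P$ satisfies $p\ge b+r-1$ and $2p>D$.

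LEMMA 6.1. *For $p\in\mathcal P$ we have $G\equiv(2y-1)^pS(y)\pmod p$. Over $\mathbb Q_p$, $G$ has an irreducible factor of degree $N-p$, whose roots are exactly the nonintegral roots of $G$. It has another irreducible factor of degree $p$ or $p-1$.*

PROOF. By (4) and (5), the coefficients of $y^p,\dots,y^{p+r-1}$ in $A$ are units, and all its other nonzero coefficients have valuation 1. Also $S$ is $p$-integral. Write $A\equiv y^pS_1$, where $\deg S_1=r-1$. Since $(y-1)^r$ divides $A-S$, and $y^p-1\equiv(y-1)^p$, we get $S_1\equiv S$. This proves the congruence.

The last side of the Newton polygon of $G$ has length $N-p$ and slope $1/(N-p)$. This gives the first factor.

The polynomial $A'S-AS'$ has degree $a+b+2r-4$ and is divisible by $y^{b+r-2}(y-1)^{a+r-2}$. It is therefore a constant multiple of this product. The constant is $N$ times the leading coefficient of $A$, and has valuation 1.

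Write $G(\frac12+\delta)=\sum\beta_i\delta^i$. By the congruence, $p$ divides $\beta_0,\dots,\beta_{p-1}$, and $\beta_p$ is a unit. Evaluating $G'S-GS'=2(A'S-AS')$ at $\frac12$ shows that $v(\beta_0)=1$ or $v(\beta_1)=1$. The Newton polygon thus has a side of length $p$ or $p-1$ and height 1. This gives the second factor. ∎

Let $d$ be the degree of $y_0$. For each $p\in\mathcal P$,

$$0\le d-\epsilon_1(N-p)-\epsilon_2(p-1)\le r,$$

where $\epsilon_1,\epsilon_2\in\{0,1\}$ record whether the two factors divide the minimal polynomial of $y_0$. At most $2r+2$ primes can have $\epsilon_1\ne\epsilon_2$; discard them. For the remaining primes, either $d\ge N-1$ and always $\epsilon_1=\epsilon_2=1$, or $d\le r$ and always $\epsilon_1=\epsilon_2=0$.

In the first case, a decomposition group at $p$ has an orbit of length $N-p$. The integer $W\le D^4$ of Lemma 5.2(i) then has at least $N^{1/2}-2r-2$ divisors. This is impossible, since the number of divisors of $W$ is $N^{o(1)}$.

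In the second case put $\xi=(2y_0-1)S(y_0)>0$. At each remaining prime, all conjugates of $y_0$ are integral, so all conjugates of $\xi$ have positive valuation. The norm of $\xi$ is thus a nonzero rational number of height at least $N^{1/2}$.

On the other hand, (3) has leading coefficient at most $D^{r-1}$, and its coefficient of $t^{D-i}$ is at most $D^{i+r-1}$ in absolute value. Its roots therefore satisfy $|t|\le2D^r$, and have height $O(\log N)$. By (14), $y_0$ and $\xi$ have height $O(\log N)$. So does the norm of $\xi$, because $d\le r$. This contradiction proves Theorem 2(a). ∎

*Special case for $r=1$. Proof of Theorem 3.* Here $G=2I-1$, and its Galois group $\Gamma$ is transitive on the $N$ roots by Theorem 1. Let $p$ be any prime in $[b,N]$, so that $N-p<p-1$. By (4), $G\equiv(2y-1)^p\pmod p$, and $G$ has $N-p$ roots of valuation $-1/(N-p)$. Moreover $v(G'(y))=1$ whenever $y\equiv\frac12$.

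As in Lemma 6.1, some root $y_1\equiv\frac12$ generates an extension $K$ of degree 1 or $p$ of the maximal unramified extension of $\mathbb Q_p$. The Newton polygon of $G(y_1+\delta)/\delta$ shows that the other $p-1$ integral roots satisfy $v(y-y_1)=1/(p-1)$.

The numbers $p-1$ and $N-p$ (when nonzero) are prime to $p$. Each of these two sets of roots is therefore a single orbit over $K$, and together they generate a tame, hence cyclic, extension of $K$. Thus $\Gamma$ contains an element $\tau_p$ with cycle lengths $1$, $p-1$, $N-p$, the last being absent if $p=N$.

Let $p<p'$ be two such primes. If $\Gamma$ were not doubly transitive, the largest orbit of a point stabilizer would have length both $p-1$ and $p'-1$. So $\Gamma$ is doubly transitive.

If $\Gamma$ were solvable, it would be an affine group on a vector space $\mathcal V$ over a prime field $\mathbb F_q$, and we could take $\tau_p$ to be linear. The fixed space $\mathcal W$ of $\tau_p^{N-p}$ has $N-p+1=q^i$ elements, with $i\ge1$. The element $\tau_p$ is transitive on $\mathcal W\setminus\{0\}$ and on $\mathcal V\setminus\mathcal W$, so it acts irreducibly on $\mathcal W$ and on $\mathcal V/\mathcal W$. Its $q$-part acts trivially on both, and hence has order at most $q$.

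But the order of $\tau_p$ is divisible by $p-1=N-q^i$, and so by $q^i$. Therefore $i=1$ and $p=N-q+1$. If $p'<N$, the same argument gives $p'=p$. If $p'=N$, then $q=N$ and $p=1$. Both are absurd, so $\Gamma$ is not solvable.

Finally let $a>N^{3/5}$ with $N$ large. Since $N-1$ has $N^{o(1)}$ divisors, some $p\in\mathcal P$ has $N-p\nmid N-1$. Then $\tau_p^{p-1}$ is not the identity and moves at most $N^{3/5}$ points. By Bochert's theorem [4, Section 5.4], in a doubly transitive group not containing the alternating group every nonidentity element moves at least $N/8$ points. Hence $\Gamma$ contains the alternating group. ∎

**7. The loss function $\int|F-\hat F|^r\,dF$, where $r$ is any large integer.** We prove Theorem 2(b). Let $r\ge n^3$, so that $b\le2r^{1/3}$ and $D\le2r$. The number $t=c/(1-c)$ lies in $(0,1)$.

Equation (3) has the form $t^{a+r-1}P_1(t)=P_2(t)$. Here $P_1$ and $P_2$ have degree less than $b$, and their coefficients are positive integers not exceeding $D^{b-1}$. By (14),

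$$(a+r-b)\,h(t)\le b\log D.$$

Thus $h(t)=O(r^{-2/3}\log r)$, with an absolute implied constant.

If $w(t)\ge b$, the $b$ exponents on the left of (3) lie in distinct classes modulo $w(t)$. There are only $a<b$ exponents on the right, so some class contains a single term. This contradicts Lemma 5.1, and hence $w(t)<b$.

If $t$ were expressible by radicals, Lemma 5.2(ii) with $\varepsilon=\frac16$ would give $h(t)\ge Cr^{-1/2}$ for an absolute $C>0$. The two bounds are incompatible when $r$ is large. ∎

**8. The loss function $\int|F-\hat F|^r/\{F(1-F)\}\,dF$.** For this loss, finite risk requires $c_0=0$ and $c_n=1$. For $1\le j\le n-1$, the $j$th step contributes

$$\binom nj\int_0^1|x-c_j|^rx^{j-1}(1-x)^{n-j-1}dx$$

to the risk. For $n\ge3$ its optimal height is therefore the $(j-1)$st height under (1) for a sample of size $n-2$. Theorems 1–3 apply with $(n,j)$ replaced by $(n-2,j-1)$.

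In particular, for $r=1$ every interior height other than $\frac12$ has degree $n-1$. For each odd $r\ge3$, the case left aside in [1], and all sufficiently large $n$, the only heights expressible by radicals are $0$, $1$ and, when $n$ is even, $\frac12$.
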